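# Multi-product Pricing with Arbitrary Valuations: The Effective Dimension Is d/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who posts unit prices for $d$ indivisible goods and observes which bundle each buyer purchases. Buyers take at most $B$ units of each good, and their valuations are i.i.d. from an arbitrary unknown distribution. A uniform grid finds $\varepsilon$-optimal prices in $\tilde O(\varepsilon^{-(d+2)})$ rounds, while for threshold markets $\tilde O(\varepsilon^{-3})$ rounds are known to suffice in every fixed dimension. We show that the general problem follows neither rate. Our algorithm, Curvature Zooming (CZ), needs $\tilde O(\varepsilon^{-(d+5)/2})$ rounds for all fixed $d$ and $B$, and gives regret $\tilde O(T^{(d+5)/(d+7)})$. We then prove that, once $B$ exceeds a constant depending on $d$, every algorithm needs $\Omega(\varepsilon^{-(d+4)/2})$ rounds and has regret $\Omega(T^{(d+2)/(d+4)})$. This determines the sample complexity exponent to within $1/2$ in every dimension.

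## 1 INTRODUCTION

Posted pricing is a basic model of learning from partial feedback. For one good it is well understood: the minimax regret is $\tilde\Theta(T^{2/3})$ [1], and finding an $\varepsilon$-optimal price takes $\tilde\Theta(\varepsilon^{-3})$ rounds [2]. These are the rates of a one-dimensional Lipschitz bandit.

With $d$ goods, which may be substitutes or complements, two different answers are plausible. The problem could behave like a $d$-dimensional Lipschitz bandit, making a uniform price grid optimal. Or the exponent could be independent of $d$, as it is when trade depends on $d$ separate thresholds [3]. The second possibility is natural because the buyers have total mass one, so few places in price space can be special to many of them. Badanidiyuru, Kleinberg and Slivkins [4] raise related open questions for pricing with supply limits: they ask for application-specific lower bounds and for methods that go beyond a preset discretization.

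We resolve this choice for unlimited supply. The sample complexity exponent is $d/2+O(1)$, and the minimax regret is $T^{1-2/(d+O(1))}$. The reason is that purchases reveal the mass of buyers who are nearly indifferent in *two* independent directions, but need not reveal more.

For the upper bound, we measure this mass through second moments of the purchased bundle. We refine a region only when the mass is large in every test plane. Each such observation fixes two price coordinates, up to $\tilde O(1/\varepsilon)$ possibilities. For the lower bound, we construct populations that make exactly the same purchases in distribution at every price. Yet each has a mass of order $h^2$ that is nearly indifferent in all $d$ directions within distance $h$ of its own hidden price.

Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 present and analyze CZ. Section 6 proves the lower bound, and Section 7 lists what remains open. An algebraic lemma is proved in the appendices.

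## 2 RELATED WORK

We discuss pricing, adaptive discretization, and the sources of our techniques. Table 1 compares the bounds.

**Table 1: Comparison with earlier bounds**

| Result | Buyers | Rounds for accuracy $\varepsilon$ | Regret |
|---|---|---|---|
| [1, 2] | One good, one unit | $\tilde\Theta(\varepsilon^{-3})$ | $\tilde\Theta(T^{2/3})$ |
| [3] | Trade if $d$ thresholds are met | $\tilde O(\varepsilon^{-3})$ | $\tilde O(T^{3/4})$ |
| Uniform grid (via Lemma 4) | Arbitrary | $\tilde O(\varepsilon^{-(d+2)})$ | $\tilde O(T^{(d+1)/(d+2)})$ |
| CZ (this paper) | Arbitrary | $\tilde O(\varepsilon^{-(d+5)/2})$ | $\tilde O(T^{(d+5)/(d+7)})$ |
| Lower bound (this paper) | Arbitrary, $B\ge B_0(d)$ | $\Omega(\varepsilon^{-(d+4)/2})$ | $\Omega(T^{(d+2)/(d+4)})$ |

The closest work on pricing is by Castiglioni, Lunghi and Marchesi [3]. They learn a multivariate distribution function from one-bit queries, using the fact that few boxes have large probability. We use the same counting principle, but in our model the probability of a box of valuations cannot be measured. Other multi-product results assume regular demand [5], or maximize welfare rather than revenue [6]. We know of no earlier lower bound for our model beyond those inherited from one good.

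Adaptive partitions come from Lipschitz bandits [7]. Ho, Slivkins and Vaughan [8] use them in contract design, with a data-driven test in place of a known metric. For $m$ outcomes, the minimax regret of contract design was recently shown to be $\tilde\Theta(T^{m/(m+1)})$ [9], the Lipschitz rate in dimension $m-1$. Pricing differs because the seller sees the buyer's choice from a fixed finite set.

Our test uses the known weak form of the Hessian determinant [10, 11]. Our rounding combines Nisan's discounting argument (see [12]) with sign-preserving integer vectors as in [13]. The lower bound uses generating functions for measures with vanishing projections, as in discrete tomography [14], and a local-to-global positivity argument of the kind in [15]. Its last step is the standard change of measure [16].

## 3 PROBLEM DESCRIPTION

The set of bundles is $\mathcal X=\{0,\dots,B\}^d$. A buyer consists of a valuation $v:\mathcal X\to\mathbb R$ and a measurable tie-breaking rule. At prices $p\in[0,1]^d$ she buys
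$$x_v(p)\in\arg\max_{x\in\mathcal X}\{v(x)-p\cdot x\}.$$

**Assumption 1.** We have $v(0)=0$, and adding one unit of a good increases $v$ by an amount in $[0,1]$.

In round $t$ the learner posts $p_t\in[0,1]^d$. A new buyer is drawn independently from an unknown distribution, and the learner observes her purchase. Let $R(p)=\mathbb E[p\cdot x_v(p)]$ and $R^*=\sup_pR(p)$.

**Definition 1.** A price vector $p$ is *$\varepsilon$-optimal* if $R(p)\ge R^*-\varepsilon$. The *regret* is $\mathrm{Reg}(T)=\sum_{t\le T}(R^*-R(p_t))$.

All constants, including the powers of logarithms in $\tilde O$, depend only on $d$ and $B$. Unmarked norms are sup norms, and $[k]=\{1,\dots,k\}$.

The learner can simulate any $p\in\mathbb R^d$. Let $\bar p$ be $p$ clipped to $[0,1]^d$. Post $\bar p$, and in the observed bundle set $x_i=B$ where $p_i<0$ and $x_i=0$ where $p_i>1$. By Assumption 1 the result is still optimal at $\bar p$. It also maximizes $(\bar p-p)\cdot x$, so it is optimal at $p$. We denote it by $x_v(p)$. Comparing coordinates gives
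$$R(\bar p)\ge \mathbb E[p\cdot x_v(p)].\tag{1}$$

## 4 THE LEARNING ALGORITHM

CZ estimates the expected demand on a fine lattice while sampling few of its points. It is stated in Algorithm 1, after its three ingredients.

**Coordinates.** Let $n$ be a power of two and $L=\log_2n$. Draw $p^0$ uniformly from $[0,1]^d$ and write prices as $p(q)=p^0+Mq/n$, where $M$ is an invertible integer matrix. Until Lemma 4 we work in the coordinates $q$. We replace each bundle $x$ by $M^\top x$ and its value by $n(v(x)-p^0\cdot x)$, keeping the same letters. A buyer then maximizes $v(x)-q\cdot x$. Let $U_v(q)$ be the maximum, $x_v(q)$ her choice, and $D(q)=\mathbb E[x_v(q)]$.

Let $\mathcal A$ be the set of differences of bundles. An *$\mathcal A$-subspace* is the span of a subset of $\mathcal A$. Let $V_j$ be the span of the first $j$ unit vectors. We fix $M$ so that, for every $j$ and every $\mathcal A$-subspace $W$,
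$$\dim(V_j\cap W^\perp)=\max\{0,j-\dim W\}.\tag{2}$$
Such an $M$ exists because (2) fails only on a proper algebraic set of matrices.

A *cube* $(j,c,b)$ is the set $c+\{0,\dots,b-1\}^j\times\{0\}^{d-j}$. Here $b$ is a power of two, $c\in\mathbb Z^d$, and $c_1,\dots,c_j$ are multiples of $b$.

**Reconstruction from slices.** Fix $j\ge2$. By (2), there are integer vectors $e^1,\dots,e^k\in V_j$, with a common $j$th coordinate $m>0$, such that every $\mathcal A$-subspace of dimension below $j$ is orthogonal to one of them. Let $C_0=1+\max\|e^i\|$, with the maximum also taken over $j$. Define
$$Y_j=\{mt+t_0:\ 0\le t_0<m,\ 0\le t<n,\ t\text{ has fewer than }k\text{ binary ones}\}.$$
Then $|Y_j|\le L^{O(1)}$.

For $q$ in the cube $(j,c,b)$, write $q_j-c_j=mt+t_0$ with $0\le t_0<m$. If $t$ has at least $k$ binary ones, split them into $k$ groups whose sizes differ by at most one. This gives $t=t_1+\dots+t_k$. Replace $D(q)$ by
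$$\sum_{\emptyset\ne S\subseteq[k]}(-1)^{|S|+1}D\Big(q-\sum_{i\in S}t_ie^i\Big).\tag{3}$$
Repeat on each term until every remaining point $q'$ satisfies $q'_j-c_j\in Y_j$. The coefficients $t_i$ subtracted along any branch sum to at most $t$. Hence all points visited lie in $c+V_j$, within $C_0b$ of $c$.

**The curvature test.** A *test plane* is a two-dimensional space of the form $V_j\cap W^\perp$ or $V_j\cap W^\perp\cap\{q_1=0\}$, where $W$ is an $\mathcal A$-subspace. There are finitely many. Fix an integer basis $f,g$ of each test plane $\Pi$.

Let $\rho$ be a large constant. Let $\varphi:\mathbb R^2\to[0,1]$ be smooth, equal to one on $[-\rho,\rho]^2$, and supported in $[-2\rho,2\rho]^2$. With $x=x_v(c+b(sf+tg))$, define
$$\kappa(c,b,\Pi)=\mathbb E\iint\Big[\varphi_{st}\,(f\cdot x)(g\cdot x)-\tfrac12\varphi_{ss}\,(g\cdot x)^2-\tfrac12\varphi_{tt}\,(f\cdot x)^2\Big]ds\,dt .$$
One round with $(s,t)$ uniform in $[-2\rho,2\rho]^2$ gives a bounded unbiased estimate of $\kappa$.

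> **Algorithm 1: Curvature Zooming**
>
> Input: $n$, accuracy $\eta\in(0,1)$, confidence $\delta$.
>
> 1. Cover $\mathcal G=\{q\in\mathbb Z^d:p(q)\in[-1,2]^d\}$ by $O(1)$ *root* cubes $(d,c,n)$. Call Learn on each.
> 2. Find $q\in\mathcal G$ maximizing $p(q)\cdot M^{-\top}\hat D(q)$. Output $p(q)$ clipped to $[0,1]^d$.
>
> Learn$(j,c,b)$ returns estimates $\hat D$ on its cube:
>
> 1. If $b=1$, estimate $D(c)$ to accuracy $\eta$ and return. The cube is a *leaf*.
> 2. Estimate $\kappa(c,b,\Pi)$ to accuracy $\eta/8$ for each test plane $\Pi\subseteq V_j$.
> 3. If the cube is a root or all estimates are at least $\eta/4$, it is *active*. Call Learn on its $2^j$ subcubes of side $b/2$.
> 4. Otherwise it is *flat*. Call Learn on every cube $(j-1,c',b)\subseteq c+V_j$ that has $c'_j-c_j\in Y_j$ and contains a point within $C_0b$ of $c$. Compute $\hat D$ by (3).

Each estimate averages $O(\eta^{-2}\log(n/\delta))$ fresh rounds. A cube with $j=1$ has no test planes, so it is never flat.

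## 5 REGRET ANALYSIS

We first bound the error and the number of rounds of CZ, and then convert these into a regret bound.

A fixed buyer has a unique optimal bundle at almost every price. By Fubini's theorem, for almost every $p^0$, almost every buyer has a unique optimal bundle at all lattice points. Fix such a $p^0$. The recursion always has $n^{O(1)}$ calls. By Hoeffding's inequality and a union bound, the event $\mathcal E$ that all sampled estimates have their stated accuracy has probability at least $1-\delta$.

Let $W_v(c,\theta)$ be the span of the differences of those bundles whose utility at $c$ is at least $U_v(c)-\theta$. Let $\Lambda=\max_{a\in\mathcal A}\|a\|_1$ and $C_1=\Lambda C_0$. A bundle that is optimal somewhere within distance $r$ of $c$ is within $\Lambda r$ of optimal at $c$. We say that a set $W$ *cuts* a plane $\Pi$ if $\Pi\cap W^\perp=\{0\}$.

**Lemma 1.** *For a large enough constant $\rho$, there are constants $C_2,C_3$ such that*
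$$\tfrac12\Pr[W_v(c,C_1b)\text{ cuts }\Pi]\le\kappa(c,b,\Pi)\le C_3\Pr[W_v(c,C_2b)\text{ cuts }\Pi].$$

*Proof.* Fix a buyer and let $U(s,t)=U_v(c+b(sf+tg))/b$. This is a maximum of affine functions with integer gradients $-(f\cdot x,g\cdot x)$. By Fact A1 in Appendix A, her integral in the definition of $\kappa$ equals
$$\sum_y\varphi(y)\operatorname{area}(\partial U(y)).$$
The sum is over the vertices of $U$, that is, the points with a two-dimensional subdifferential. It is nonnegative and bounded by a constant. If it is positive, then some vertex lies in $[-2\rho,2\rho]^2$. The bundles optimal there show that $W_v(c,C_2b)$ cuts $\Pi$. This proves the upper bound.

Now suppose $W_v(c,C_1b)$ cuts $\Pi$. Then three affine pieces, with noncollinear gradients, are within $C_1$ of $U$ at the origin. If $\gamma$ is the centroid of these gradients, then
$$U(y)-\gamma\cdot y\ge U(0)-C_1+c_0\|y\|$$
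for a constant $c_0>0$. For $\rho\ge C_1/c_0$, the minimizers of $U(y)-\gamma\cdot y$ therefore form a nonempty compact subset of $[-\rho,\rho]^2$.

An extreme point $y$ of this set is a vertex. Otherwise $\partial U(y)$ would lie in a line through $\gamma$, and $U(y)-\gamma\cdot y$ would be locally constant in the perpendicular direction. A lattice polygon has area at least $1/2$, which gives the lower bound. ∎

**Lemma 2.** *On $\mathcal E$, we have $\|\hat D(q)-D(q)\|\le L^{O(1)}\eta$ for all $q\in\mathcal G$.*

*Proof.* Consider a flat cube $(j,c,b)$. Some test plane in $V_j$ has $\kappa\le3\eta/8$. By (2), an $\mathcal A$-subspace of dimension at least $j$ cuts every plane in $V_j$. Lemma 1 thus gives
$$\Pr[\dim W_v(c,C_1b)\ge j]\le\eta.$$

For every other buyer, some $e^i$ is orthogonal to $W_v(c,C_1b)$. Within distance $C_0b$ of $c$, moving along $e^i$ changes the utilities of all her possible choices equally. Her choice is unchanged by such a move, so the terms cancel in pairs and (3) is exact for her. Each use of (3) therefore has error $O(\eta)$.

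Each use also reduces the number of binary ones by a factor of at least $1-1/(2k)$. The expansion has depth $O(\log L)$ and so has $L^{O(1)}$ terms. If the children of the cube have error $\theta$, the cube has error at most $L^{O(1)}(\theta+\eta)$. Any path in the recursion contains fewer than $d$ flat cubes. ∎

The next lemma is where the dimension is halved.

**Lemma 3.** *On $\mathcal E$, the number of calls to Learn is at most $L^{O(1)}\,n\,\eta^{-(d-1)/2}$.*

*Proof.* **Heavy tuples.** Fix a side $b$. A buyer *marks* $(a,a',i,i')\in\mathcal A^2\times\mathbb Z^2$ if there are bundles $x,x+a,x+a'$ with
$$|v(x+a)-v(x)-ib|\le(C_2+1)b,\qquad |v(x+a')-v(x)-i'b|\le(C_2+1)b.$$
Each buyer marks $O(1)$ tuples. Call a tuple *heavy* if it is marked with probability at least $\eta/(8C_3|\mathcal A|^2)$. There are $O(1/\eta)$ heavy tuples at each side.

Let $(j,c,b)$ be active and not a root, and let $\Pi\subseteq V_j$ be a test plane. Then $\kappa(c,b,\Pi)\ge\eta/8$. By Lemma 1 and the pigeonhole principle,
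$$\text{some }\{a,a'\}\text{ cuts }\Pi\text{ and has }\big(a,a',\lfloor a\cdot c/b\rfloor,\lfloor a'\cdot c/b\rfloor\big)\text{ heavy}.\tag{4}$$
We declare $O(1)$ further tuples heavy at side $n$, so that (4) also holds for roots.

**Paths.** The recursion has depth $O(L)$, so it suffices to count root-to-leaf paths. If a path contains a flat cube of dimension $j$, let $b_j$ be its side and $y_j\in Y_j$ the offset of the next cube. Otherwise put $b_j=1$ and $y_j=0$. Then $1=b_1\le\dots\le b_d\le n/2$. There are $L^{O(1)}$ choices of these data. Fix one.

If the path ends at the point $q$, then:

- $\|q\|=O(n)$, and $q_j\in y_j+b_j\mathbb Z$ for all $j$;
- each cube of side $b$ on the path lies within $O(b)$ of $q$;
- for each $j$, the path contains an active cube of side $2b_j$ and dimension at least $j$.

Given $q$, each flat cube has $O(1)$ possibilities. The active cubes are dyadic ancestors of the flat cubes or of the leaf. It therefore suffices to count the endpoints $q$.

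**Pairing the coordinates.** Fix $\sigma\in\{0,1\}$. Put $j_l=\sigma+2l$ for $0\le l\le\ell:=\lfloor(d-\sigma)/2\rfloor$. Let $H_0=\mathbb R^d$ if $\sigma=0$, and $H_0=\{q_1=0\}$ if $\sigma=1$. We construct subspaces $H_l$ of codimension $j_l$ with $H_l\cap V_{j_l}=\{0\}$.

Given $H_{l-1}$, the space $H_{l-1}\cap V_{j_l}$ is two-dimensional and is a test plane. Apply (4) to it at the active cube of side $2b_{j_l}$. This gives a heavy tuple with vectors $a_l,a'_l$. Set $H_l=H_{l-1}\cap\{a_l,a'_l\}^\perp$.

The *signature* of $q$ consists of these $\ell$ tuples, the coordinate $q_1$ if $\sigma=1$, and the coordinate $q_d$ if $j_\ell=d-1$. Suppose that $q$ and $q'$ have the same signature and agree in all coordinates above $j_l$. Then $q-q'\in H_0\cap V_{j_l}$, and its inner products with $a_1,a_1',\dots,a_l,a_l'$ are $O(b_{j_l})$. These linear forms are jointly injective on $H_0\cap V_{j_l}$ and come from a fixed finite set. Hence $\|q-q'\|=O(b_{j_l})$.

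Given the signature and the higher coordinates, the pair $(q_{j_l-1},q_{j_l})$ thus has $O(b_{j_l}/b_{j_l-1})$ possible values. The number of endpoints is $O(N_\sigma)$, where
$$N_\sigma=n^\sigma\Big(\frac n{b_d}\Big)^{d-j_\ell}\prod_{l=1}^{\ell}\frac{b_{j_l}}{\eta\,b_{j_l-1}}.$$
The two values of $\sigma$ together use each adjacent pair of coordinates once, and exactly one of them has $j_\ell=d-1$. Therefore
$$N_0N_1=n\cdot\frac n{b_d}\cdot\frac{b_d}{b_1}\,\eta^{-(d-1)}=n^2\eta^{-(d-1)}.$$
The claim follows from $\min\{N_0,N_1\}\le\sqrt{N_0N_1}$. ∎

We now return to the original coordinates.

**Lemma 4.** *For every $p\in[0,1]^d$ there is a lattice price $p'$ within $O(1/n)$ of $p$ such that $\mathbb E[p'\cdot x_v(p')]\ge R(p)-O(1/n)$.*

*Proof.* Choose $u\in\mathbb Z^d$ with $\operatorname{sgn}(u\cdot a)=\operatorname{sgn}(p\cdot a)$ for all $a\in\mathcal X-\mathcal X$. There are finitely many sign patterns, each defined by rational conditions, so we may take $\|u\|=O(1)$. Every point is within $C/n$ of a lattice price, for a constant $C$. Let $p'$ be such a price for the point $p-Ku/n$, where $K=CdB+1$.

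Let $x=x_v(p)$ and $x'=x_v(p')$. Adding their optimality conditions gives $(p'-p)\cdot(x'-x)\le0$. If $p\cdot x'<p\cdot x$, then $u\cdot(x'-x)\le-1$. This would give $(p'-p)\cdot(x'-x)\ge(K-CdB)/n>0$. Hence $p\cdot x'\ge p\cdot x$, and the claim follows. ∎

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/3]$. With suitable $n$ and $\eta$, and with probability at least $1-\delta$, CZ outputs $\varepsilon$-optimal prices after $\tilde O(\varepsilon^{-(d+5)/2}\log(1/\delta))$ rounds.*

*Proof.* By (1) and Lemmas 2 and 4, the output loses at most $O(1/n)+L^{O(1)}\eta$ on $\mathcal E$. Take $n=\Theta(1/\varepsilon)$ and $\eta=\varepsilon/L^{C}$, with large enough constants. Each call uses $O(\eta^{-2}\log(n/\delta))$ rounds, and Lemma 3 bounds the number of calls. ∎

**Corollary 1.** *There is an algorithm with $\mathbb E[\mathrm{Reg}(T)]=\tilde O(T^{(d+5)/(d+7)})$.*

*Proof.* Run CZ with $\varepsilon=T^{-2/(d+7)}$ and $\delta=1/T$, then post its output in all remaining rounds. No round loses more than $dB$. ∎

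Theorem 1 improves on the uniform grid for every $d\ge2$, and Corollary 1 does so for every $d\ge4$.

## 6 LOWER BOUND

Let $d\ge2$; for $d=1$, stronger bounds follow from [1, 2]. We first build a choice process whose probabilities are quadratic polynomials, although it contains a two-parameter family that passes through a $(d+1)$-way tie.

Let $\mathcal Q$ be the space of real univariate polynomials of degree at most two. For a finite $I\subset\mathbb Z$, call $\lambda\in\mathcal Q$ *$I$-admissible* if it has rational coefficients and no zero in $I$. Put $\chi_I(\lambda)=\prod_{j\in I}\operatorname{sgn}\lambda(j)$. The following lemma is proved in Appendices B and C.

**Lemma 5.** *Let $|I|\ge4$ and let $\lambda_0$ be $I$-admissible. There are finitely supported weights $\pi\ge0$ on the $I$-admissible polynomials, with $\pi(\lambda_0)>0$, such that*
$$\sum_{\lambda:\ \lambda(j)=t}\pi(\lambda)\chi_I(\lambda)=0\qquad\text{for all }j\in I,\ t\in\mathbb Q.$$

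A *family* is a pair $(J,\lambda)$, where $J\subseteq[d+1]$ and $\lambda$ is $J$-admissible. For each family fix a convex polygon $\Omega$ in a two-dimensional subspace of $\mathcal Q$ complementary to $\lambda$. We require that $0$ is in its relative interior, that $\Omega+[0,1]\lambda$ has volume one, and that no vertex $\psi$ has $\psi(i)/\lambda(i)=\psi(j)/\lambda(j)$ for distinct $i,j\in J$.

On input $u\in\mathbb R^{d+1}$, the family draws $\psi$ uniformly from $\Omega$ and selects the $j\in J$ that maximizes
$$w_j=\frac{u_j+\psi(j)}{\lambda(j)}.$$
It reports the *label* $(j,\lambda(j))$. Ties have probability zero.

**Lemma 6.** *There is a finite mixture of families, with positive weight on $([d+1],1)$, in which the probability of each label is a polynomial of degree at most two in $u$ on a neighborhood of $0$.*

*Proof.* Write $F\equiv F'$ if $F-F'$ is such a polynomial near $0$. Fix a family and $j\in J$. Let $E_j=\{\psi\in\mathcal Q:\psi(j)=0\}$, with area normalized so that volume in $\mathcal Q$ is area times $d\psi(j)$. The projection $P$ of $\Omega$ onto $E_j$ along $\lambda$ has area $1/|\lambda(j)|$.

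The polynomial $\psi'=\psi-w_j\lambda+u_j$ is uniform on the translate $P(u)=P+u_j(1-\lambda/\lambda(j))\subset E_j$. Moreover $w_i-w_j=(u_i-u_j+\psi'(i))/\lambda(i)$. With $s_i=\operatorname{sgn}(u_i-u_j+\psi'(i))$, we obtain
$$\Pr[j\text{ is selected}]=|\lambda(j)|\int_{P(u)}\prod_{i\in J\setminus\{j\}}\frac{1-s_i\operatorname{sgn}\lambda(i)}2\,d\psi'.\tag{5}$$

The lines $\psi'(i)=0$, $i\neq j$, are pairwise nonparallel in $E_j$. Fix a convex polygon $P_j^*\subset E_j$ around $0$, independent of the family, with no vertex on these lines. For $I\ni j$ put
$$G_{I,j}(u)=\int_{P_j^*}\prod_{i\in I\setminus\{j\}}s_i\,d\psi'.$$

Replacing $P_j^*$ by $P(u)$ preserves this integral up to $\equiv$. To see this, compare each with a smaller such polygon contained in both interiors. For small $u$, the shifted lines cross one another only inside the smaller polygon. They cut the surrounding annulus into polygons of fixed combinatorial type, with vertices affine in $u$. The integrand is constant on each piece, and the area of each piece is quadratic in $u$.

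If $|I|\le3$, there are at most two lines. The whole subdivision of $P_j^*$ then has fixed type, so $G_{I,j}\equiv0$. Expanding (5) gives
$$\Pr[j\text{ is selected}]\equiv 2^{1-|J|}\lambda(j)\sum_{j\in I\subseteq J,\ |I|\ge4}(-1)^{|I|-1}\chi_I(\lambda)\,G_{I,j}(u).\tag{6}$$

Start with the family $([d+1],1)$, and process the sets $I$ with $|I|\ge4$ in order of decreasing size. Consider each family $(J,\lambda)$ with $J\supseteq I$ that is present before $I$ is processed, and let $\omega$ be its weight. Apply Lemma 5 to $I$ and $\lambda$, scaled so that $\pi(\lambda)=2^{1-|J|}\omega$. For every $\lambda'\ne\lambda$, add the family $(I,\lambda')$ with weight $2^{|I|-1}\pi(\lambda')$.

By (6), this cancels $G_{I,j}$ from the probability of every label $(j,t)$. The only other terms it changes belong to proper subsets of $I$. At the end all terms have been cancelled, and we normalize the weights. ∎

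**Theorem 2.** *For every $d\ge2$ there is a $B_0(d)$ such that the following holds for $B\ge B_0(d)$. An algorithm that outputs $\varepsilon$-optimal prices with probability at least $2/3$ on every instance needs $\Omega(\varepsilon^{-(d+4)/2})$ rounds. Every algorithm has $\mathbb E[\mathrm{Reg}(T)]=\Omega(T^{(d+2)/(d+4)})$ on some instance.*

*Proof.* We specify buyers by values $w(y)$ on a nonempty set $Y\subseteq\mathcal X$ of alternatives. To meet Assumption 1, take
$$v(x)=\max_{y\in Y}\{w(y)-\|(y-x)^+\|_1\}$$
and subtract $v(0)$. For $p\in[0,1]^d$ we have $\min_x\{\|(y-x)^+\|_1+p\cdot x\}=p\cdot y$. So a maximizer of $w(y)-p\cdot y$ over $Y$ is optimal for $v$, and we let the buyer choose it.

**Step 1: buyers with a center.** Let $a_1,\dots,a_d$ be the unit vectors and $a_{d+1}=-\mathbf 1$, so that $\sum_ja_j=0$. Choose a positive integer $K$ such that $K/t\in\mathbb Z$ for every label $(j,t)$ in Lemma 6. Choose $x^0$ and $B_0\ge3$ such that $x^0$ and all the bundles $x^{j,t}=x^0+Ka_j/t$ lie in $\{0,\dots,B_0\}^d$.

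A buyer with *center* $z\in\mathbb R^d$ draws $(J,\lambda)$ and $\psi$ as in Lemma 6. Her alternatives are $x^{j,\lambda(j)}$ for $j\in J$, with values $z\cdot x^{j,\lambda(j)}+KH\psi(j)/\lambda(j)$. Here $H$ is a large constant. Her utilities are
$$(z-p)\cdot x^0+KH\,\frac{u_j+\psi(j)}{\lambda(j)},\qquad u_j=\frac{a_j\cdot(z-p)}H.$$
For $H$ large enough, her purchase probabilities are polynomials of degree at most two in $z-p$, for all $p\in[0,1]^d$ and $\|z\|_2\le2d$.

**Step 2: hiding the center.** Given $z\in[0,1]^d$, use a random center. It equals $z$ or $-z$ with probability $1/4$ each. Otherwise it equals $(2d\,\mathrm{Id}-zz^\top)^{1/2}\xi$, with $\xi$ uniform on $\{\pm1\}^d$. This center has norm at most $2d$, mean $0$ and covariance $d\,\mathrm{Id}$. The resulting purchase probabilities are therefore quadratic in $p$ and *do not depend on $z$*.

Mix these buyers equally with buyers who have a single, uniformly random alternative in $\mathcal X$. Call the mixture $\nu_z$. Its revenue $R_1(p)$ is a polynomial of degree at most three, independent of $z$.

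**Step 3: flattening the revenue.** Let $\mathcal A_0=\{0,1,2,3\}^d\setminus\{0\}$. A form of degree at most three that vanishes on $\mathcal A_0$ is zero. By duality, the powers $(a\cdot p)^k$ with $a\in\mathcal A_0$ and $k\le 3$ span the polynomials of degree at most three. So $R_1(p)=\sum_{a\in\mathcal A_0}f_a(a\cdot p)$ for univariate polynomials $f_a$.

For each $a\in\mathcal A_0$, consider a buyer with alternatives $0$ and $a$, of values $0$ and $\tau_a$, where
$$\Pr[\tau_a>t]=\min\Big\{1,\frac{1/8-\theta f_a(t)}t\Big\},\qquad 0<t\le3d.$$
The remaining mass is placed above $3d$. For a small constant $\theta>0$, this function is positive and nonincreasing.

Mix these buyers, each with relative weight one, and $\nu_z$, with relative weight $\theta$. The resulting revenue $R_0(p)$ is proportional to
$$\sum_{a\in\mathcal A_0}\min\{a\cdot p+\theta f_a(a\cdot p),\,1/8\}.$$
For small $\theta$, it attains its maximum $R_0^*$ throughout $[1/4,1]^d$. The purchase probabilities are independent of $z$ and bounded below by a positive constant. We call them the *reference law*.

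**Step 4: a local change.** Let $z\in[1/3,2/3]^d$ and let $h$ be small. Consider the buyers with center $z$, family $([d+1],1)$, and $\max_j|\psi(j)|\le h$. They have mass $\Theta(h^2)$. Give them the additional alternative $x^0$, with value $z\cdot x^0+KH(3d+2)h$. Call the resulting instance $\mu_z$.

Such a buyer takes $x^0$ only if $\max_ju_j\le(3d+3)h$. Since $\sum_ju_j=0$, this forces $p$ into a window $\mathcal W_z=\{p:\|p-z\|\le Ch\}$. Outside the window, $\mu_z$ follows the reference law. Inside, the probabilities change by $O(h^2)$, so the Kullback–Leibler divergence of one observation is $O(h^4)$.

At $p=z+3Hh\mathbf 1$ we have $u_1=\dots=u_d=-3h$ and $u_{d+1}=3dh$. Every modified buyer switches from $x^0-K\mathbf 1$ to $x^0$. Thus the optimal revenue of $\mu_z$ is at least $R_0^*+c_1h^2$ for a constant $c_1>0$, and every price outside $\mathcal W_z$ loses at least $c_1h^2$.

**Step 5: change of measure.** Choose $N=\Theta(h^{-d})$ centers with disjoint windows. Run an algorithm for $T$ rounds under the reference law, and let $\hat p$ be its output. By Markov's inequality, some window receives at most $3T/N$ queries in expectation and contains $\hat p$ with probability at most $3/N$.

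By the chain rule, the divergence between this run and the run under the corresponding $\mu_z$ is $O(Th^4/N)$. If $T\le c_2h^{-d-4}$ for a small constant $c_2$, Pinsker's inequality gives $\Pr_{\mu_z}[\hat p\in\mathcal W_z]\le1/2$. Taking $c_1h^2=2\varepsilon$ proves the first claim.

For the second, let $\hat p$ be the price posted in a uniformly random round, and take $h=(c_2/T)^{1/(d+4)}$. The expected regret is at least $c_1h^2T/2$. ∎

## 7 CONCLUSION

For $d$ indivisible goods and arbitrary valuations, the sample complexity exponent lies between $(d+4)/2$ and $(d+5)/2$ once $B\ge B_0(d)$. The regret exponent lies between $1-2/(d+4)$ and $1-2/(d+7)$. Thus the Lipschitz rate is not optimal, and no exponent independent of $d$ is possible.

We do not close these additive gaps. The upper bounds hold for every $B$, including $B=1$, but the lower bound needs several units per good and we give no explicit value of $B_0(d)$. Whether the exponent must grow with $d$ when $B=1$ remains open.

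## APPENDIX A - TWO CLASSICAL FACTS

**Fact A1** [10, 11]. *If $U:\mathbb R^2\to\mathbb R$ is a maximum of finitely many affine functions and $\varphi$ is smooth with compact support, then*
$$\sum_y\varphi(y)\operatorname{area}(\partial U(y))=\iint\Big[\varphi_{st}U_sU_t-\tfrac12\varphi_{ss}U_t^2-\tfrac12\varphi_{tt}U_s^2\Big].$$

For smooth $U$, the right side equals $\iint\varphi\det\nabla^2U$ by integration by parts. The stated form follows by mollification. The gradients converge boundedly almost everywhere, and Monge–Ampère measures converge weakly under locally uniform convergence of convex functions.

**Fact A2** (Poincaré, Pólya; see [17]). *If a real Laurent polynomial $P$ is positive on $(0,\infty)$, then $(1+\zeta)^kP(\zeta)$ has nonnegative coefficients for all large $k$.*

## APPENDIX B - A POSITIVE POLYNOMIAL IDENTITY

Let $F_R$ be the set of pairs $(x,y)$ of odd integers with $|x|,|y|\le R$. A vector is called positive if all its entries are.

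**Lemma 7.** *Let $\alpha_j,\beta_j$, $j\in[r]$, be integers. Suppose the $\alpha_j$ are distinct and $\alpha_j\beta_j=\gamma\ne0$ for all $j$. For every large $R$ there are nonzero Laurent polynomials $P_{x,y}$, $(x,y)\in F_R$, with nonnegative coefficients, such that:*

*(i) $\sum_{x,y}\operatorname{sgn}(xy)P_{x,y}(\zeta)\,\zeta^{\alpha_jx+\beta_jy}=0$ for every $j$;*

*(ii) the matrix $(\operatorname{sgn}(xy)P_{x,y}(1))_{x,y}$ has zero row sums and zero column sums.*

*Proof.* Write (i) as $A(\zeta)P(\zeta)=0$, and let $R\ge2r-1$. For positive $\zeta\neq1$, the matrix $A(\zeta)$ has rank $r$: its columns with $y=1$ and $x=1,3,\dots,2r-1$ form a scaled Vandermonde matrix. By the Smith normal form, the polynomial solutions of (i) have a basis that remains linearly independent at every $\zeta>0$. This basis spans $\ker A(\zeta)$ when $\zeta\ne1$.

Let $\mathcal M$ be the set of Laurent polynomial vectors satisfying (i) and (ii). It is closed under addition and under multiplication by Laurent polynomials.

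**Step 1: a solution positive at $\zeta=1$.** By oddness in each variable,
$$\sum_{(x,y)\in F_R}\operatorname{sgn}(xy)e^{\xi x+\xi'y}=\xi\xi'\,k(\xi,\xi')$$
for an entire function $k$. Regard $e^{-\xi-\xi'}k$ as an analytic function of $(e^{2\xi},e^{2\xi'})$ near $(1,1)$. Interpolate it at the nodes given by $(\xi,\xi')=(\theta\alpha_i,\theta\beta_j)$, using a polynomial of degree below $r$ in each variable. By Newton's divided-difference formula, the coefficients stay bounded as $\theta\to0$. Thus
$$k(\theta\alpha_j,\theta\beta_j)=\sum_{x,y\in\{1,3,\dots,2r-1\}}c_{x,y}(\theta)\,e^{\theta(\alpha_jx+\beta_jy)}$$
with bounded $c_{x,y}(\theta)$. Set $c_{x,y}=0$ elsewhere on $F_R$.

Since $\alpha_j\beta_j=\gamma$ for all $j$, the vector $(1-\gamma\theta^2c_{x,y}(\theta))_{x,y}$ lies in $\ker A(e^\theta)$. It tends to the all-ones vector, which therefore lies in the span of our basis at $\zeta=1$. So some polynomial solution of (i) has $P_{x,y}(1)=1$ for all $x,y$. This solution also satisfies (ii).

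**Step 2: positive solutions at $\zeta\ne1$.** We show that, for large $R$, the columns of $A(e^\theta)$ generate $\mathbb R^r$ as a cone for every $\theta\neq0$.

Apply Step 1 with $R=2r-1$. For some $\theta_0>0$ and all $0<|\theta|\le\theta_0$, the columns span $\mathbb R^r$ and satisfy a relation with positive coefficients. They therefore generate it as a cone, and this persists for larger $R$.

Now let $|\theta|\ge\theta_0$. If the cone is proper, there is a nonzero sum $G(x,y)=\sum_jc_je^{\theta(\alpha_jx+\beta_jy)}$ with
$$G(x,1)\ge0\ge G(x,-1)\qquad\text{for all odd }x\in[1,R].$$
For $c_j\ne0$, the affine functions $\log|c_j|+\theta\alpha_jx$ have slopes at least $|\theta|$ apart. Any two are within $\log r+2|\theta|\max_j|\beta_j|$ of each other only on an interval of length at most $2(\log r)/\theta_0+4\max_j|\beta_j|$. For large $R$, some odd $x\in[1,R]$ avoids all these intervals. At that $x$, the same term dominates both $G(x,1)$ and $G(x,-1)$. They then have the same strict sign, a contradiction.

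Hence $\ker A(\zeta_0)$ contains a positive vector for every positive $\zeta_0\ne1$. Extend it using our basis and multiply by $(\zeta-1)^2$, which enforces (ii). This gives an element of $\mathcal M$ that is positive at $\zeta_0$.

**Step 3: the two ends.** For positive $\zeta\ne1$, the polyhedron $\{P\ge\mathbf 1:A(\zeta)P=0\}$ is nonempty and has a vertex. By Cramer's rule, its vertices are values of finitely many vectors of rational functions. One of these is feasible along a sequence $\zeta\to\infty$. It then solves (i) identically and is positive for all large $\zeta$.

Multiply it by the square of a common denominator and by $(\zeta-1)^2$. This gives $P^+\in\mathcal M$ that is positive near infinity. In the same way we get $P^-\in\mathcal M$ that is positive near zero.

**Step 4: gluing.** Put $\omega=\zeta+1/\zeta$. For large $k$ and some $c\ge2$, the vector $Q=\zeta^kP^++\zeta^{-k}P^-$ is positive where $\omega\ge c$.

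By Steps 1 and 2, each point of the compact interval $\{\zeta>0:\omega\le3c\}$ has a neighborhood on which some element of $\mathcal M$ is positive. Combine finitely many of them with a partition of unity, and approximate the weights uniformly by polynomials. This gives $Q'\in\mathcal M$ that is positive on the whole interval.

For large $l$, the vector $Q'+(\omega/2c)^lQ$ is positive on $(0,\infty)$. Indeed, the second term tends to zero uniformly where $\omega\le c$, is positive where $\omega\geq c$, and dominates $|Q'|$ where $\omega\ge3c$. Fact A2 completes the proof. ∎

## APPENDIX C - PROOF OF LEMMA 5

Call an $I$-admissible polynomial *good* if the conclusion of Lemma 5 holds for it. Positive rational multiples of good polynomials are good.

Let $e(\lambda)$ be the indicator vector of $\{(j,\lambda(j)):j\in I\}\subset I\times\mathbb Q$. Let $\mathcal L$ be the real span of the vectors $e(\lambda)$ with $\lambda$ good. Any admissible $\lambda$ with $e(\lambda)\in\mathcal L$ is good. To see this, write a linear relation between $\chi_I(\lambda)e(\lambda)$, with coefficient one, and the signed vectors of finitely many good polynomials. Adding large multiples of their own relations makes all coefficients nonnegative.

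**Coordinates.** The cone $\{\lambda\in\mathcal Q:\lambda(j)\lambda_0(j)\ge0\text{ for all }j\in I\}$ is pointed and three-dimensional. An extreme ray has two zeros $a,b\in I$. It is generated by $\sigma(t-a)(t-b)$ for some nonzero rational $\sigma$. Write
$$\lambda_{x,y,s}(t)=\sigma s(t-a)(t-b)+x\,\lambda_0(a)\frac{(t-b)^2}{(a-b)^2}+y\,\lambda_0(b)\frac{(t-a)^2}{(a-b)^2}.$$
Then $\lambda_0=\lambda_{1,1,s_0}$ for some rational $s_0$. The values at $a$ and $b$ are $x\lambda_0(a)$ and $y\lambda_0(b)$. For the other $r=|I|-2$ indices,
$$\lambda_{x,y,s}(j)=\sigma(j-a)(j-b)(s+\alpha_jx+\beta_jy),$$
where
$$\alpha_j=\frac{\lambda_0(a)}{\sigma(a-b)^2}\cdot\frac{j-b}{j-a},\qquad \beta_j=\frac{\lambda_0(b)}{\sigma(a-b)^2}\cdot\frac{j-a}{j-b}.$$
The $\alpha_j$ are distinct, and $\alpha_j\beta_j$ is a nonzero constant. Our choice of ray gives $s_0+\alpha_j+\beta_j>0$. Dividing $\sigma$ by a suitable positive integer makes $s_0$ and all $\alpha_j,\beta_j$ integers.

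**Large $s$.** On $F_R$ and for large $s$, the polynomial $\lambda_{x,y,s}$ is admissible, and $\chi_I(\lambda_{x,y,s})$ equals $\operatorname{sgn}(xy)$ times a fixed sign. Take the $P_{x,y}$ from Lemma 7. For any large $k$, give $\lambda_{x,y,s}$ the coefficient of $\zeta^s$ in $\zeta^kP_{x,y}$ as its weight.

Condition (ii) gives the required cancellation at $a$ and $b$, and condition (i) gives it at the other indices. Each $P_{x,y}$ is nonzero, and $R$ and $k$ can be any large integers. Therefore
$$\text{for all odd }x,y,\quad\lambda_{x,y,s}\text{ is good for every sufficiently large integer }s.\tag{7}$$

**Continuing to $\lambda_0$.** Take any linear functional that vanishes on $\mathcal L$. Its value at $e(\lambda_{x,y,s})$ has the form
$$G(x,y,s)=g(x)+g'(y)+\sum_{j\ne a,b}g_j(s+\alpha_jx+\beta_jy).$$
Let $S$ shift $s$ by one, and let $X$ shift $x$ by two. Apply the operator $(S-1)\prod_{i\ne a,b,j}(X-S^{2\alpha_i})$ to $G$ at $x=y=1$. It annihilates every summand except the $j$th. By (7),
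$$(S-1)\prod_{i\ne a,b,j}(S^{2\alpha_j}-S^{2\alpha_i})\,g_j=0$$
at all large integer arguments, with a threshold that does not depend on the functional.

Multiply these operators over $j$ and normalize by a power of $S$. We obtain a polynomial $\Phi$ and an integer $k_0$, both independent of the functional, with $\Phi(0)\ne0$, $\Phi(1)=0$, and $(\Phi(S)g_j)(k)=0$ for all $j$ and all integers $k\ge k_0$.

Choose an odd $N>0$ with $N(s_0+\alpha_j+\beta_j)\ge k_0$ for all $j$. The sequence $G(N,N,s)$, $s\ge Ns_0$, is annihilated by $\Phi(S)$, and by (7) it is eventually zero. Since $\Phi(0)\ne0$, we can run the recurrence backwards to get $G(N,N,Ns_0)=0$.

This holds for every functional that vanishes on $\mathcal L$, so $e(N\lambda_0)\in\mathcal L$. Hence $N\lambda_0$ is good, and so is $\lambda_0$. ∎
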